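# The Price of Fast Recovery in Recoverable Mutual Exclusion

Claude

*Autonomous unpublished manuscript*

## Abstract

A recoverable mutual exclusion (RME) lock must keep working when processes crash and restart. Dhoked and Mittal gave a lock for $n$ processes whose passages cost $O(\min\{\sqrt{F+1},\ \log n/\log\log n\})$ remote memory references (RMRs), where $F$ counts recent failures. A failure stays recent until every older request has been served. We ask whether a lock can stop paying for a failure as soon as the failure is over, and at what price.

Consider deterministic locks that use read, write, compare-and-swap (CAS), fetch-and-store (FAS) and fetch-and-increment (FAI), in the strict cache-coherent or the distributed shared memory model. Suppose that a restarted process *running entirely alone* always finishes within $k\ge2$ RMRs. We prove that some passage then costs $\Omega(\log n/\log k)$ RMRs. In particular, constant-cost recovery rules out a sub-logarithmic worst case. The bound is tight for all $k\le\log n/\log\log n$, given unbounded memory and with progress required when failures are finite in number.

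We also give a starvation-free lock, using CAS, FAS and unbounded memory, in which a passage costs $O(\log(t+2))$ RMRs. Here $t$ is the number of *distinct* processes that fail *during that passage*. This dependence on $t$ is optimal for the locks above. In any period without failures, a passage of our lock incurs only $O(1)$ RMRs.

## 1 Introduction

A lock lets concurrent processes take turns in a critical section. With non-volatile main memory, the lock can outlive the crash of a process that was using it. The process loses its registers, restarts, and must return to the protocol without endangering the others. Golab and Ramaraju [13] formalized this as the *recoverable mutual exclusion* problem.

Failures make locking more expensive. Without them, queue locks need $O(1)$ RMRs per passage [8, 19]. With them, the optimal worst case for the instructions listed above is $\Theta(\log n/\log\log n)$ [7, 14].

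Dhoked and Mittal [9] showed that this worst case need not be paid all the time. Their lock costs $O(1)$ RMRs when no failure is recent, degrades gradually with the number of recent failures, and never exceeds $O(\log n/\log\log n)$. A failure counts as recent throughout its *consequence interval*, which lasts until all requests that preceded it have been served. One slow request can therefore keep a failure on the books long after the failed process has recovered. A process that crashes repeatedly is also counted each time.

It would be better to charge a passage only for the processes that fail while it is in progress. We show that this is possible, and that every lock that does so with these instructions loses the sub-logarithmic worst case.

**Table 1.** Bounds for deterministic locks that use read, write, CAS, FAS and FAI.

| Result | Cost of recovering alone | Cost of a passage |
|---|---|---|
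| Dhoked and Mittal [9] | $O(\log n/\log\log n)$ | $O(\min\{\sqrt{F+1},\ \log n/\log\log n\})$ |
| Jayanti and Joshi [17], distributed shared memory | $O(1)$ | $O(\log n)$ |
| Chan and Woelfel [7] | any | $\Omega(\log n/\log\log n)$ |
| Lower bound, this work | at most $k$ | $\Omega(\log t/\log k)$ for $t\le n$ |
| Lock, this work | $O(1)$ | $O(\log(t+2))$ |
| Lock, this work$^*$ | $O(k)$ | $O(\min\{\log(t+2),\ \log_k n\})$ |
| Lock with FAI, this work$^*$ | $O(k)$ | $O(1+\log_k(t+1))$ |

$^*$ A passage that follows a crash of its own process costs $O(k)$ more, and progress is guaranteed when failures are finite in number. All our locks use unbounded memory.

**Our Contributions:** Our first result is a lower bound (Theorem 3.4 and Corollary 3.5). Its only complexity hypothesis concerns a restarted process that meets no other request and no further failure. If such a process needs at most $k$ RMRs, then $t$ failures can force a process that never fails to incur $\Omega(\log t/\log k)$ RMRs. Hence every lock with the optimal worst case has solo recovery cost $(\log n)^{\Omega(1)}$. The same theorem shows that the weakly recoverable lock of [9] is optimal, up to a constant factor, among constant-RMR locks in how many processes it can admit together.

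Our second result is a family of locks that matches the lower bound (Theorem 5.6). Its member with constant recovery cost improves the failure-dependent bound of [9] in three ways. The square root becomes a logarithm, a process counts once however often it fails, and only failures during the passage count.

The two results locate the limit on how narrowly "recent" can be defined. Counting failures over the whole request, including its earlier crashed passages, is compatible with the optimal worst case (Corollary 5.8). Counting them over the current passage alone is not.

**Roadmap:** Section 2 describes the model, and Section 3 proves the lower bound. Section 4 presents building blocks, which Section 5 assembles into the matching locks. Section 6 discusses related work, and Section 7 concludes.

## 2 System Model and Problem Formulation

### 2.1 System and failure model

There are $n\ge2$ deterministic asynchronous processes. A step is a private computation, one atomic instruction on one shared cell, or a failure. A failure resets the private state of one process and empties its cache. Shared memory is unaffected. A *history* is a sequence of steps from the initial configuration.

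### 2.2 Process execution model

A process cycles through the non-critical section, Recover, Enter, the critical section (CS) and Exit. After a failure it starts the cycle again. Only Recover, Enter and Exit access the lock.

A *passage* runs from the start of Recover to the end of Exit or to a failure of the process. A *super-passage* is a maximal sequence of consecutive passages of one process in which all but the last end in failure. A process is *pending* during its super-passage. Every passage of a super-passage except the first is a *recovery passage*.

### 2.3 Problem definition

We use the following properties from [9, 13]. A history is *fair* if no pending process stops taking steps.

- **Mutual exclusion (ME).** At most one process is in the CS at a time.
- **Starvation freedom (SF).** In a fair history where each process fails finitely often in each of its super-passages, every super-passage ends.
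- **Bounded critical section reentry (BCSR).** A process that fails in the CS reenters it within a bounded number of its own steps, unless it fails again.
- **Bounded exit and recovery (BE, BR).** Exit and Recover take a bounded number of steps.

*Weak SF* requires the conclusion of SF only in histories with finitely many failures. Our lower bound needs only weak SF.

A *weakly recoverable* lock [9] satisfies SF but may violate ME during the consequence interval of a failure.

### 2.4 Performance measures

In the *distributed shared memory* (DSM) model, each cell is local to one process, and an access by any other process is an RMR.

We use the strict *cache-coherent* (CC) model of [7, 14]. A read is an RMR unless the reader has a valid cached copy, and it leaves such a copy. Every other instruction is an RMR and invalidates all copies of its cell.

All results hold in both models.

**Definition 2.1 (recovery cost).** A recovery passage is *$\mu$-quiet* if no failure occurs during it and at most $\mu$ processes are pending at any time during it. The *$\mu$-recovery cost* of a lock is the maximum number of RMRs in such a passage. The *solo recovery cost* is the $1$-recovery cost.

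### 2.5 Synchronization primitives

FAS stores a value, and FAI adds one. Both return the old value. CAS stores a new value if the cell holds a given expected value. We call these three, together with read and write, the *standard instructions*. They may act on cells of unbounded size.

The lower bound also covers *arbitrary $w$-bit instructions*, which apply any atomic read-modify-write function to a cell of $w$ bits.

## 3 A Lower Bound in Terms of Recovery Cost

Let $\mu=1$ for standard instructions and $\mu=4w+3$ for arbitrary $w$-bit instructions. Fix an algorithm that satisfies weak SF and has $\mu$-recovery cost at most $k$, for an integer $k\ge1$. We do not yet assume ME. Put
$$c=\mu k+1,\qquad K=6c,\qquad \Lambda=96c .$$

### 3.1 The main idea

As in [2, 7], we keep many processes unaware of one another while they incur RMRs in rounds. When several are about to access one cell, some of them cover up the step of another, crash, and complete their requests.

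The argument of [7] loses a polylogarithmic factor of the hidden processes in each round. We can afford to lose only a factor $O(c)$. The obstacle is caching. A process with $r$ RMRs may be watching $r$ cells for free, and avoiding writes to all of them can cost a factor $r$. We therefore count the loss of a cached copy as progress. Each copy took an RMR to obtain, so this overstates progress by at most a factor of two.

We also let crashed processes recover one small group at a time, with nobody else pending. This is why a bound on quiet passages suffices.

### 3.2 Masking a step

**Lemma 3.1.** Suppose $K$ processes are each about to access a cell whose value is $v$. There are disjoint sets $U$ and $Z$ of these processes, with $|U|\le\mu$ and $|Z|\ge K/2-\mu$, and a sequence $\sigma$ of distinct members of $U$, with the following property. For every $z\in Z$, some sequence $\sigma_z$ of distinct members of $U\cup\{z\}$ contains $z$ and leaves the same value in the cell as $\sigma$.

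*Proof.* For standard instructions there are three cases.

1. Some process $u$ is about to write or perform FAS. Take $U=\{u\}$, $\sigma=(u)$ and $\sigma_z=(z,u)$ for every other $z$.
2. At least $K/2$ processes are about to perform FAI. Let $u$ be one of them and $Z$ the rest of them. Take $U=\{u\}$, $\sigma=(u)$ and $\sigma_z=(z)$.
3. Otherwise more than $K/2$ processes are about to read or perform CAS, and we use only these. If none would change $v$, take $U=\emptyset$ and $\sigma_z=(z)$. If $u$ would change $v$, take $U=\{u\}$ and $\sigma=(u)$. In $\sigma_z$, a process $z$ that would not change $v$ goes before $u$. Any other $z$ goes after $u$, where its CAS has no effect.

Now consider $w$-bit instructions. For a set $A$ of processes, let $\mathrm{val}(A)$ be the value left by their steps, taken in order of identifier. Let $T$ be a set of $\mu+1=4(w+1)$ processes. Say that a value $y$ *excludes* $z\in T$ if no $B\subseteq T$ with $z\in B$ has $\mathrm{val}(B)=y$.

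A value that excludes at least $j$ members is produced by at most a $2^{-j}$ fraction of the subsets of $T$. So for uniformly random $A\subseteq T$, the value $\mathrm{val}(A)$ excludes at least $j$ members with probability at most $2^{w-j}$. The expected number excluded is at most $w+1$.

Choose $T$ uniformly, and then $A\subseteq T$ and $z\in T$ uniformly and independently. Then $\mathrm{val}(A)$ excludes $z$ with probability at most $1/4$. Given $z\notin A$, this probability is at most $1/2$. Given also $A$ and $U=T\setminus\{z\}$, the process $z$ is uniform outside $U$. Hence for some $U$ and $A\subseteq U$, at least $(K-\mu)/2$ processes $z\notin U$ are not excluded. Let them form $Z$, and let $\sigma$ list $A$. ∎

### 3.3 Ghosts

A *ghost family* consists of a set $P$ of processes, called ghosts, and a history $H_S$ for each $S\subseteq P$. We write $H_p$ for $H_{\{p\}}$. Each ghost $p$ has an integer $\rho(p)$, a set $M(p)$ of cells that it *marks*, and a set $C(p)$ of cells that it *watches*. The following must hold at the end of every $H_S$.

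- **(G1)** The pending processes are exactly those in $S$. They are in their first passage, have not failed, and have not left the CS. Ghosts outside $S$ have taken no steps. No process has failed twice.
- **(G2)** Each $p\in S$ has the same private state as at the end of $H_p$.
- **(G3)** For $p\in S$, each cell in $M(p)$ has the same value as at the end of $H_p$. A cell marked by no member of $S$ has the same value as at the end of $H_\emptyset$.
- **(G4)** Each $p\in S$ has incurred at least $\rho(p)$ RMRs.
- **(G5)** For distinct ghosts $p$ and $q$, the set $M(q)$ is disjoint from $M(p)\cup C(p)$. In the DSM model, $M(p)$ contains all cells local to $p$, and $C(p)$ is empty. In the CC model, $C(p)$ contains every cell of which $p$ has a valid copy.

The *score* of $p$ is $2\rho(p)-|C(p)|$. We may always *drop* ghosts, keeping only the histories indexed by the remaining ones.

A step of $p$ is *free* if it is private, accesses a cell local to $p$ (DSM), or reads a cell in $C(p)$ (CC). Any other step is an RMR in every $H_S$ with $p\in S$.

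A free step touches no cell marked by another ghost. By (G2) and (G3), it has the same outcome in every $H_S$ with $p\in S$. It can change only a cell in $M(p)$. So if $p$ has not reached the CS, appending the step to all these histories gives a ghost family with the same scores.

**Lemma 3.2 (sacrifice).** Let $x$ be an unmarked cell, and let $U$ be a set of at most $\mu$ ghosts about to access $x$. Let $\sigma$ be a sequence of distinct members of $U$. Optionally, let $z\notin U$ be a ghost about to take a non-free step on $x$, with $\sigma_z$ as in Lemma 3.1. We say that $z$ is *masked*.

Then there is a set $D$ of at most $\mu k$ cells such that the ghosts outside $U$ that mark no cell of $D$ form a new ghost family. Marks are unchanged. If $z$ remains, its score increases. All other remaining ghosts keep their states, values of $\rho$ and watched cells. The set $D$ and the new histories without $z$ do not depend on $z$.

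*Proof.* Extend $H_U$ by the steps in $\sigma$, and then fail every member of $U$. Only these processes are pending. Run them round-robin until their super-passages end, which happens by weak SF. Call this last run $R$.

The passages in $R$ are $\mu$-quiet. So the set $D$ of cells on which $R$ incurs RMRs has size at most $\mu k$. In the CC model $R$ accesses no other cell, since the caches of $U$ start empty. In the DSM model any other cell it accesses is local to a member of $U$, so no other ghost marks it.

For a set $S$ of remaining ghosts, define the new history as
$$H_{S\cup U},\quad\text{then }\sigma,\quad\text{then the failures of }U,\quad\text{then }R,$$
with $\sigma_z$ in place of $\sigma$ if $z\in S$.

The cell $x$ is unmarked, so it has the same value after every $H_{S\cup U}$. It therefore has the same value after $\sigma$ as after $\sigma_z$. The failures erase whatever the members of $U$ saw. Just before $R$, memory differs from the case $S=\emptyset$ only in cells marked by $S$, and $R$ avoids those cells. So $R$ runs identically for every $S$. The response that $z$ receives is also independent of $S$.

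Increase $\rho(z)$ by one, and add $x$ to $C(z)$ if its step was a read in the CC model. Conditions (G1)–(G5) then hold. ∎

### 3.4 Proof of the lower bound

**Lemma 3.3.** Suppose a ghost family has $m\ge1$ ghosts, each with score at least $r$. Then we can obtain a ghost family in which either at least $m/2$ ghosts are in the CS, or there are at least $m/\Lambda$ ghosts and each has score at least $r+1$.

*Proof.* Let each ghost $p$ take free steps until it reaches the CS or its next step is not free. This ends by weak SF, since $p$ is the only pending process in $H_p$. If at least $m/2$ ghosts reach the CS, we are done. Otherwise drop those that do. The remaining $m'>m/2$ ghosts form the *pool*. Let $x(p)$ be the cell that pool member $p$ is about to access.

Repeat the following as long as one of the two cases applies.

**(A)** *More than $K$ pool members have the same cell $x$.* Drop the ghost that marks $x$, if there is one. Apply Lemma 3.1 to $K$ of those that remain, obtaining $U$ and $Z$ with $|Z|\ge3c-\mu\ge2c$. Select $z\in Z$, and drop those of the $K$ outside $U\cup\{z\}$. Apply Lemma 3.2 to $U$ with $z$ masked.

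**(B)** *A pool member $u$ is about to apply a non-read instruction to a cell $x$ watched by a set $Z$ of $K$ other pool members.* Since two ghosts watch $x$, it is unmarked by (G5). Select $z\in Z$ and drop the rest of $Z$. Apply Lemma 3.2 with $U=\{u\}$, $\sigma=(u)$ and nobody masked. The step of $u$ invalidates $z$'s copy in every history, so we remove $x$ from $C(z)$.

In both cases $z$ leaves the pool as a *winner*, and its score has increased if it is still a ghost. Dropped and sacrificed ghosts also leave the pool. An iteration removes at most $K+c=7c$ pool members. Let $a$ be the number of iterations.

*Case 1: fewer than $m'/2$ pool members remain.* Then $a>m'/(14c)$. We choose the winners so that many of them survive.

By induction on the iterations, the pool and the histories indexed by its subsets do not depend on which winners were selected. Neither do the cells $x$ and the sets $Z$ and $D$. We may therefore select the winners knowing all of these.

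Let $D^*$ consist of the cells $x$ and the sets $D$ of all iterations, so $|D^*|\le ac$. A winner is lost only if it marks a cell of $D^*$. Marks are disjoint and do not change during the loop, so at most $ac$ candidates mark such a cell. The $a$ sets $Z$ are disjoint, and each has at least $2c$ members. Hence at least $a/2$ of them contain a candidate that survives.

Select these candidates, and at the end drop all other ghosts. More than $m'/(28c)\ge m/\Lambda$ ghosts remain.

*Case 2: at least $m'/2$ pool members remain.* Draw an arc from pool member $p$ to pool member $q\ne p$ if

- $x(p)=x(q)$, or
- $x(p)\in M(q)$, or
- $p$'s next step is not a read and $x(p)\in C(q)$.

Since (A) and (B) do not apply, every out-degree is at most $(K-1)+1+(K-1)$. The underlying graph has average degree at most $4K-2$. By Turán's theorem it has an independent set of size at least $m'/(8K)\ge m/\Lambda$. Drop all other ghosts.

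For each remaining $p$, append its next step to the histories that contain $p$. These steps access distinct cells, none marked by another ghost, so their outcomes do not depend on $S$. Increase $\rho(p)$ by one. Add $x(p)$ to $M(p)$ if the step is not a read, and to $C(p)$ if it is a read in the CC model. Independence preserves (G5), and every score increases. ∎

**Theorem 3.4.** Consider a deterministic algorithm that satisfies weak SF and has $\mu$-recovery cost at most $k$. For all $1\le t\le n$ and $r\ge0$, there is a history in which at most $t$ processes take steps, none fails twice, and one of the following holds.

(a) At least $t/\Lambda^r$ processes are in the CS together.

(b) A process that never fails incurs at least $r/2$ RMRs in its first passage.

*Proof.* Start with $t$ ghosts. Let $H_S$ consist of the private steps by which the members of $S$ begin their passages. Set $\rho(p)=0$ and $C(p)=\emptyset$. Let $M(p)$ be the cells local to $p$ in the DSM model, and empty in the CC model.

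Apply Lemma 3.3 up to $r$ times. If its first outcome occurs, the history containing all ghosts satisfies (a). Otherwise some ghost $p$ has $2\rho(p)\ge r$, and $H_p$ satisfies (b). ∎

### 3.5 Consequences

**Corollary 3.5.** Consider a deterministic lock that satisfies ME and weak SF, uses standard instructions, and has solo recovery cost at most $k$, where $k\ge2$. For every $2\le t\le n$, some history with fewer than $t$ failures makes a process that never fails incur $\Omega(\log t/\log k)$ RMRs in one passage.

*Proof.* Take $r=\lceil\log_\Lambda t\rceil-1$. Then $t/\Lambda^r>1$, so ME excludes (a). Also $\log\Lambda=O(\log k)$. If $r=0$, a single RMR suffices, and ME prevents two ghosts from both reaching the CS by free steps. ∎

Taking $t=n$, constant solo recovery cost forces a worst case of $\Omega(\log n)$. A worst case of $O(\log n/\log\log n)$ forces $k=(\log n)^{\Omega(1)}$.

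For arbitrary $w$-bit instructions the same proof gives $\Omega(\log t/\log(kw))$, with $k$ bounding the $(4w+3)$-recovery cost.

**Corollary 3.6.** Suppose a deterministic weakly recoverable lock uses standard instructions and at most $k$ RMRs in every passage. For each $F\le n$, some history with at most $F$ failures has at least $F/(96(k+1))^{2k+1}$ processes in the CS together.

*Proof.* Take $t=F$ and $r=2k+1$, which excludes (b). ∎

The constant-RMR weakly recoverable lock of [9] admits at most $F+1$ processes after $F$ failures. By Corollary 3.6, this linear growth is unavoidable at constant cost.

## 4 Building Blocks

A process in a tournament tree holds many locks. To recover cheaply, it must be able to give them all up with $O(1)$ RMRs. We tie them to a single *ticket*, whose release frees them together.

From here on, memory is unbounded and initialized in advance, and a cell can hold a pointer or a counter.

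### 4.1 Checkpoints

After each instruction, except an unsuccessful iteration of a spin loop, a process saves its control state in shared memory local to it. It writes a new record and then updates a pointer to that record. This costs $O(1)$ RMRs in the CC model and none in the DSM model.

After a failure the process resumes from its last record, so only one instruction is in doubt.

- A read, write or CAS is repeated.
- An FAS or FAI is not repeated. The process continues as though it had returned the special value LOST, whether or not it took effect. We call this a *loss*.

Repetition is harmless in our code. Each write either sets a flag that is never cleared or goes to a cell that no other process may write at that time. Each CAS replaces a value that never returns to its cell. We never use the response of a CAS, and read the cell again instead.

### 4.2 Tickets

A ticket has an owner and some data fields, and is never reused. Its owner may call Release on it once, and the ticket is *released* from the start of that call. Any process may call Wait on it. Wait(null) returns at once.

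**Lemma 4.1.** Tickets can be implemented so that Release and Wait each cost $O(1)$ RMRs per passage, Release takes a bounded number of steps, and Wait returns only on a released ticket. Under the hypothesis of SF, every Wait on a ticket that is eventually released returns.

*Proof.* In the CC model a flag suffices.

In the DSM model, a ticket has arrays *status* and *next* local to its owner, and a flag $go[q]$ local to each process $q$.

To wait, $q$ applies CAS to change $status[q]$ from null to WAITING, and reads the result. If it reads LATE, it returns. Otherwise it spins on $go[q]$, and then sets $go[next[q]]$ if $next[q]$ is not null.

To release, the owner applies CAS to change each $status[q]$ from null to LATE. It links the WAITING processes into a list through *next*. All this work is local. It then sets the flag of the first process in the list, if any.

A process in the list that fails resumes its Wait, so the signal reaches every member. ∎

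### 4.3 Nodes

A *node* is a lock with numbered ports. A process acquires it through a port on behalf of a ticket $v$. The ticket *holds* the node from the end of Acquire until the ticket is released.

The *port rule* has three parts:

- A ticket acquires a given node at most once.
- A ticket is not released during its Acquire.
- A port is reused only after its previous ticket is released.

**Algorithm 1.** Acquiring a two-port node through port $s\in\{0,1\}$ for ticket $v$.

```
u ← new ticket;  u.main ← v
announce[s] ← u
x ← announce[1−s];  u.saw ← x;  Release(u)
if x ≠ null then
    Wait(x)
    if s = 1 or x.saw ≠ u then Wait(x.main)
```

For more than two ports we use the following result.

**Fact 4.2** (Jayanti, Jayanti and Joshi [14]; the bounds are also summarized in [18, Section 1.1]). There is a $k$-port RME lock, using read, write and FAS, that satisfies ME, weak SF, BCSR and BE provided concurrent super-passages use distinct ports. In both models, a super-passage in which its process does not fail costs $O(1)$ RMRs, and every passage costs $O(k)$.

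A $k$-port node consists of one such lock, its *guard*, and a cell *last*, initially null. Inside the guard, a process executes $x\gets last$ and $last\gets v$. It then leaves the guard and calls Wait$(x)$.

A process that fails before recording that it has left the guard goes through the guard again on the same port. It skips whichever of the two assignments are recorded as done. By ME and BCSR, the two assignments act as one atomic swap.

**Lemma 4.3.** Under the port rule, at most one ticket holds a node at a time, and tickets never wait for one another in a cycle at one node. Acquire costs $O(1)$ RMRs per passage, except that resuming it at a $k$-port node after a failure costs $O(k)$.

*Proof.* At a $k$-port node, each ticket waits for its predecessor in the order of the swaps. This gives both exclusion and the absence of cycles.

At a two-port node, let $v_0,v_1$ be unreleased tickets at the two ports, and let $u_0,u_1$ be their auxiliary tickets. Suppose both processes have read the opposite announcement. Each announced before reading, so at least one saw the other.

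If $u_1.saw=u_0$, then $v_1$ waits for $v_0$ and $v_0$ does not wait for $v_1$. Otherwise $u_0.saw=u_1$, so $v_0$ waits for $v_1$ and $v_1$ does not wait for $v_0$. In either case exactly one waits for the other.

The costs follow from Lemma 4.1 and Fact 4.2. ∎

## 5 An Optimal Lock for Each Recovery Cost

Fix an integer $2\le k\le n$. The *basic version* of the lock uses CAS and FAS, and we put $\kappa=2$. The *counter version* also uses FAI, and we put $\kappa=k$.

### 5.1 The main idea

A loss cuts an FAS queue into pieces, as in the weakly recoverable lock of [9]. We give each piece a short *label*, which its members pass from one to the next. The label names a leaf of a tournament tree. The tree therefore needs leaves for the pieces only, however many processes are queued.

A new piece obtains its label through further queues, which may also be cut. A process that ends up $j$ places behind a cut moves to a queue indexed by $j$. At most a $1/(j+1)$ fraction of the entrants can be in that position, which keeps labels short. A process that suffers repeated losses soon obtains a private label and stops using the queues.

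The lock has levels of increasing capacity. A level that runs out of labels starts a new *generation*, which is unaffected by earlier losses. Each process alternates between a small piece of work at the higher levels and a complete attempt at level $0$. Once failures stop, one of its next two complete attempts at level $0$ succeeds.

### 5.2 The execution flow

**Labels.** A label is a pair $(\tau,a)$, where $\tau$ is *open*, *final* or *private*, and $a$ is a finite sequence of positive integers. Its *weight* is $\mathrm{wt}(a)=\prod_j(a_j+1)$. The empty sequence $\langle\rangle$ has weight $1$. Private labels have sequences of length one.

The number $N(W)$ of sequences of weight at most $W$ is at most $W^2$. This is clear for $W<2$. For $W\ge2$, induction gives
$$N(W)=1+\sum_{j\ge2}N(W/j)\le1+\tfrac23W^2\le W^2 .$$

**Levels.** Let $h$ be the least positive integer with $2^h\ge\log_k n$. The levels are $0,\dots,h-1$, with capacities $W_0=1$ and $W_i=\kappa^{2^i}$ for $i\ge1$. Level $i$ has a generation number $gen[i]$, initially $0$, and a cell $gate[i]$, initially null.

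Each generation of each level has its own copy of the following:

- cells $tail$, $queue[a]$ for every sequence $a$, and $slot[1],slot[2],\dots$, all initially null;
- counters $losses[p]$, initially $0$;
- a balanced $\kappa$-ary tree of nodes, with one leaf for each final or private label of weight at most $W_i$.

The tree has at most $2W_i^2$ leaves, so its height is $O(2^i)$. At level $0$ it is a single leaf. A node is acquired through the port of the child from which the process comes.

**Base tree and spine.** The *base tree* is a balanced $k$-ary tree of nodes with one leaf per process. Call its root $S_h$. Two-port nodes $S_{h-1},\dots,S_0$ join the levels. Port $0$ of $S_i$ is entered from $gate[i]$, and port $1$ from $S_{i+1}$. Holding $S_0$ grants the CS.

**Algorithm 2.** Attempt$(i)$ for process $p$. After reading $g$, it uses the variables of generation $g$ of level $i$. A **yield** is a point at which the attempt may be suspended.

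```
 1  g ← gen[i];  v ← new ticket;  m ← losses[p]
 2  if m > 0 and slot[m] = p then ℓ ← (private, ⟨m⟩)
 3  else
 4      x ← FAS(tail, v);  if x = LOST then go to 24
 5      Wait(x);  ℓ ← (final, ⟨⟩) if x = null, otherwise x.label
 6  v.label ← ℓ
 7  while ℓ = (open, a) for some a, and wt(ℓ) ≤ W_i do
 8      yield
 9      u ← new ticket;  x ← FAS(queue[a], u)
10      if x = LOST then { u.pos ← (open, 0);  Release(u);  go to 24 }
11      Wait(x);  (τ, j) ← (final, 0) if x = null, otherwise x.pos
12      u.pos ← (τ, j+1);  Release(u)
13      ℓ ← (τ, a·⟨j+1⟩);  v.label ← ℓ
14  if wt(ℓ) > W_i then { CAS(gen[i], g, g+1);  go to 25 }
15  for each node y on the path from leaf ℓ to the root do
16      yield;  Acquire(y, v)
17  repeat twice
18      x ← gate[i];  Wait(x)
19      if gen[i] = g then CAS(gate[i], x, v)
20      if gate[i] = v then
21          for y = S_i, …, S_0 do { yield;  Acquire(y, v) }
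22          return SUCCESS
23  go to 25
24  v.label ← (open, ⟨⟩);  losses[p] ← m+1;  CAS(slot[m+1], null, p)
25  Release(v);  return REJECTED
```

In the counter version, each generation also has a cell $ctr$, initially $1$, and lines 9–13 are replaced by:

```
j ← FAI(ctr);  if j = LOST then go to 24
ℓ ← (final, ⟨j⟩);  v.label ← ℓ
```

**Algorithm 3.** The lock, for process $p$. The flag *fresh* is not checkpointed, and is true at the start of every passage.

```
Recover:  load the checkpoint; if it lies inside Exit, finish Exit

Enter:    (if the checkpoint lies in the CS, return at once;
           if it lies inside Enter, resume there)
          loop
              run Attempt(0) to completion, ignoring yields
              if it succeeded then return
              if fresh then
                  release the ticket of Slow, if it has an unreleased one
                  reset Slow to its beginning;  fresh ← false
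              run Slow until it yields or succeeds
              if it succeeded then return

Slow:     for i = 1, …, h−1 do
              repeat twice { yield;  if Attempt(i) succeeds then succeed }
          v ← new ticket
          for each node y from leaf p of the base tree up to S_h,
                  and then y = S_{h−1}, …, S_0 do { yield;  Acquire(y, v) }
          succeed

Exit:     record that Exit has begun
          release the unreleased tickets of p (there are at most two)
```

An iteration of the loop in Enter is a *round*, and the part of Slow run in it is a *piece*. A round consists of $O(1)$ instructions and $O(1)$ calls to Wait, Release and Acquire.

After a failure, the process finishes any interrupted piece and resets Slow before running another. So an attempt is abandoned only at a yield. Also, in any one run of Slow, only the last piece can contain a loss.

### 5.3 Correctness proof and complexity analysis

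**Lemma 5.1.** Fix a generation of a level.

(a) No two unreleased tickets have the same final or private label.

(b) If $s$ distinct processes have had a loss in this generation so far, every label assigned so far has weight at most $\max\{1,2s^2\}$.

*Proof.* Think of open and final labels as written on *tokens*. The generation starts with one token, labelled $(\text{final},\langle\rangle)$, which goes to the ticket that receives null at line 4. Line 24 gives $v$ a new token labelled $(\text{open},\langle\rangle)$ and discards any token that $v$ had. At line 5, $v$ takes over the token of the released ticket $x$.

Each ticket enters $tail$ at most once, so at most one process receives it from there. Hence a token belongs to at most one unreleased ticket at a time. Lines 9–13 contain no yield, and they either lengthen the token's sequence or lead to its being discarded. So a token enters each $queue[a]$ at most once.

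List the tickets swapped into $queue[a]$ in order. Cut the list just before each ticket whose FAS returned LOST. The $j$-th ticket before the first cut gives its token the label $(\text{final},a\cdot\langle j\rangle)$. In any later segment, the $j$-th ticket after the lost one gives its token the label $(\text{open},a\cdot\langle j\rangle)$.

Thus each final label goes to at most one token. In the counter version this holds because FAI returns distinct values. A private label is used only by the owner of its slot, which runs one attempt per level at a time. This proves (a).

For (b), note that a process that owns a slot has no further loss in this generation, so it owns only one slot. A process has an $m$-th loss only if slots $1,\dots,m-1$ belong to other processes, each of which has had a loss. Hence $m\le s$, and the total number $L$ of losses is at most $s^2$. Private labels have weight at most $s+1\le2s^2$.

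Let $n_a$ be the number of tokens that have had the label $(\text{open},a)$. Then $n_{\langle\rangle}\le L$, and at most $n_a$ tickets have entered $queue[a]$. Each token labelled $(\text{open},a\cdot\langle j\rangle)$ comes from a different segment of that queue containing at least $j+1$ tickets. Therefore
$$n_{a\cdot\langle j\rangle}\le\frac{n_a}{j+1},\qquad\text{and so}\qquad n_a\,\mathrm{wt}(a)\le L .$$
So open labels have weight at most $L$. A label $(\text{final},a\cdot\langle j\rangle)$ has $1\le j\le n_a$, so its weight is at most $2n_a\mathrm{wt}(a)\le2L$. In the counter version, $j\le L$ gives the same bound. ∎

**Theorem 5.2.** The lock satisfies ME, BCSR, BE and BR.

*Proof.* A ticket enters $gate[i]$ only by replacing null or a released ticket. So at most one unreleased ticket is past that gate at a time.

The port rule holds at the leaves of the level trees by Lemma 5.1(a). It holds at the leaves of the base tree because each belongs to one process. Lemma 4.3 then carries it up each tree and along the spine. Hence at most one ticket holds $S_0$, which gives ME.

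A process that fails in the CS keeps its ticket and returns directly to the CS, which gives BCSR. Exit and Recover each make at most two calls to Release, which gives BE and BR. ∎

**Theorem 5.3.** For $k=2$ the lock satisfies SF. For every $k$ it satisfies weak SF.

*Proof.* Take a history that meets the relevant hypothesis. Guards occur only for $k>2$. There every use of a guard ends by Fact 4.2, since nobody waits for a ticket inside one.

After its last failure in a super-passage, a process runs finitely many rounds, because the last part of Slow cannot be rejected. So a process whose super-passage never ends is *stuck* forever in one call Wait$(x)$. By Lemma 4.1, $x$ is never released. The owner of $x$ is then stuck too. Following owners gives a cycle of stuck processes.

Rank the places where a process can wait, in this order:

1. at levels $i\ge1$, the cells $tail$ and then the cells $queue[a]$;
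2. tree nodes, including those of the base tree, by height;
3. the gates of levels $i\ge1$;
4. $S_{h-1},\dots,S_1$;
5. at level $0$, the cells $tail$, the cells $queue[a]$ and the gate;
6. $S_0$.

Suppose $x$ was stored at some place and is still unreleased. If its owner is waiting, it waits at that same place or at one of higher rank. Indeed, an attempt moves through the ranks in order, and while Slow is suspended its process waits only at the places in items 5 and 6. Slow is never suspended once it has started to acquire $S_0$. A ticket $u$ from line 9 is released before its owner leaves that queue, and the auxiliary ticket of Algorithm 1 is released without waiting.

So the whole cycle lies at one place. In a queue, each ticket waits for an earlier one. At a gate, the owner of the stored ticket has finished waiting there. At a node, Lemma 4.3 excludes a cycle. Each case is a contradiction. ∎

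**Lemma 5.4.** If an attempt in generation $g$ of level $i$ is rejected without a loss, then $gen[i]>g$ when it ends.

*Proof.* This is immediate for a rejection at line 14. Otherwise its process $p$ ran lines 18–20 twice without success. Suppose $gen[i]=g$ throughout.

Then the first CAS of $p$ had no effect, so the gate changed after $p$ first read it. The value $x$ that $p$ read the second time was therefore stored after its first read.

The second CAS also had no effect, so some other process $q$ replaced $x$. That process read $x$ and then passed the test at line 19, both between $p$'s first read and $p$'s second CAS. So $q$'s attempt belongs to generation $g$. Both processes are then at the root of the same tree with unreleased tickets. This contradicts Lemma 4.3, or Lemma 5.1(a) if the tree is a single leaf. ∎

**Lemma 5.5.** Suppose two attempts of one process at level $i$ are both rejected without a loss. Let $s$ be the number of distinct processes that fail between the start of the first and the end of the second. Then $2s^2>W_i$.

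*Proof.* Let the attempts use generations $g$ and $g'$. By Lemma 5.4, $g'>g$, so generation $g'$ began after the first attempt started. By the same lemma, $gen[i]$ exceeds $g'$ when the second attempt ends. So by then some label of generation $g'$ had weight greater than $W_i\ge1$.

Every loss in generation $g'$ comes from a failure after that generation began. The claim follows from Lemma 5.1(b). ∎

**Theorem 5.6.** Consider a passage during which $t$ distinct processes fail. Apart from an additional $O(k)$ RMRs if it is a recovery passage, it incurs

(a) $O(1+\min\{\log_\kappa(t+1),\ \log_k n\})$ RMRs in total, and

(b) $O(1)$ RMRs in any interval that contains no failure.

In particular, the solo recovery cost is $O(k)$.

*Proof.* A recovery passage resumes at most one Acquire, at cost $O(k)$. Apart from this, Recover, Exit and each round cost $O(1)$.

(a) If the passage lasts more than two rounds, Slow is reset during the first two. Let $j$ be the highest level it then reaches, counting the base tree as level $h$.

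Each execution of line 13 at least doubles the weight. So the loop at line 7 runs at most $2^i+1$ times at level $i$ in the basic version. It runs at most once in the counter version. The tree and spine add $O(2^i)$ pieces. The base tree and spine take $O(2^h)$ pieces. The passage therefore has $O(2^j)$ rounds.

By the choice of $h$, we have $2^j\le2^h\le2\log_k n$. If $j\ge2$, both attempts at level $j-1$ took place within the passage and were rejected without a loss. Lemma 5.5 gives $\kappa^{2^{j-1}}<2t^2$. Hence $2^j=O(1+\log_\kappa(t+1))$.

(b) An attempt that lies inside the interval has no loss. If two level-$0$ attempts inside it were rejected, Lemma 5.5 would give a failure in the interval. A successful attempt ends Enter. So the interval meets only $O(1)$ rounds of the passage. ∎

By (b), for $k=2$ a passage also costs $O(1+b)$ RMRs if the failures during it form $b$ simultaneous batches, whatever their sizes.

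**Corollary 5.7 (tightness).** Consider deterministic locks with standard instructions and unbounded memory that satisfy ME and weak SF.

(a) For $2\le k\le\log n/\log\log n$, the optimal worst-case passage cost among locks with solo recovery cost $O(k)$ is $\Theta(\log n/\log k)$. It is attained without FAI.

(b) For $2\le k\le n$, among the same locks, the optimal cost of a non-recovery passage during which at most $t$ processes fail is $\Theta(1+\log_k(t+1))$ for $t<n$.

(c) The optimal bound on the cost of every passage in terms of $t$ alone is $\Theta(\log(t+2))$. It is attained with SF and without FAI.

*Proof.* The upper bounds are Theorem 5.6 for the basic version, the counter version, and the basic version with $k=2$, respectively. In (a), note that $k=O(\log_k n)$.

The lower bounds are Corollary 3.5. In (c), a bound that depends only on $t$ makes the solo recovery cost constant, because $t=0$ in a quiet passage. ∎

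**Corollary 5.8.** In the basic version with $k=\Theta(\log n/\log\log n)$, every passage costs
$$O(\min\{\log(t^*+2),\ \log n/\log\log n\})$$
RMRs, where $t^*$ is the number of distinct processes that fail during its super-passage.

*Proof.* By Theorem 5.6, only the additional $O(k)$ term needs attention. In the basic version it arises only when an Acquire in the base tree is resumed. Then either $h=1$, or both attempts at level $h-1$ were rejected without a loss earlier in the super-passage. By Lemma 5.5, in either case
$$k=O(\log_k n)=O(2^h)=O(\log(t^*+2)). \qquad ∎$$

Every failure during a super-passage is recent for it in the sense of [9]. Hence $t^*\le F$.

## 6 Related Work

Golab and Ramaraju [13] gave an $O(\log n)$ RME lock from reads and writes. This is optimal for reads, writes and CAS, even without failures, by Attiya, Hendler and Woelfel [4]. Golab and Hendler [11] and Jayanti, Jayanti and Joshi [14] reached $O(\log n/\log\log n)$ using FAS. Their trees balance height against the cost of repairing a node. Corollary 3.5 shows that every lock with standard instructions faces such a balance.

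The closest lower bound is that of Chan and Woelfel [7], which builds on Anderson and Kim [2]. We take from [7] the family of histories indexed by subsets, and the idea of hiding a step behind processes that crash. Chan, Giakkoupis and Woelfel [6] proved $\Omega(\min\{\log_w n,\ \log n/\log\log n\})$ for arbitrary $w$-bit instructions, and the second half of Lemma 3.1 plays the role of their process-hiding lemma. Both papers bound all passages by one quantity, and neither bound exceeds $\log n/\log\log n$. Our additions are the isolated recoveries and the accounting for cached copies, which make the loss per round depend only on $\mu$ and the recovery cost.

Dhoked and Mittal [9] introduced weak recoverability and consequence intervals, and later added adaptivity to contention [10]. Jayanti and Joshi [17] gave a CAS-based lock that, in the DSM model, has constant solo recovery cost and an $O(\log n)$ worst case. Its cost grows with contention even when nobody fails. Our lower bound shows that FAS and FAI cannot improve its worst case while keeping that recovery cost. Katzan and Morrison [18] obtained $O(\log_w n)$ with $w$-bit fetch-and-add, so a lower bound for arbitrary instructions must depend on $w$.

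Our locks use several known techniques:

- Waiting on a predecessor's ticket comes from queue locks [8].
- Lemma 4.1 follows the signal object of [14] and the broadcast object of [10].
- Moving to a fresh instance after a failure appears in locks for system-wide crashes [12, 15].
- Renaming followed by a tournament appears in contention-adaptive locks [3].
- The checkpoints resemble the capsules of [5].
- Trying a CAS twice is a device from wait-free constructions [1, 16].

## 7 Conclusion and Future Work

For deterministic locks with standard instructions, recovery cost and worst-case cost trade off as $k$ against $\log n/\log k$. A lock can charge each passage only for the processes that fail during it, at a logarithmic rate. That rate is optimal, so such a lock cannot also be sub-logarithmic in $n$.

Several questions remain open. Our locks never reclaim memory, and we have not determined whether the same bounds hold in polynomial space. For growing $k$, we attain the optimal dependence on $t$ only with FAI. The lower bound does not cover the expected cost of randomized locks, or cache models in which an unsuccessful CAS leaves copies valid.

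## References

[1] Y. Afek, D. Dauber and D. Touitou. Wait-free made fast. STOC 1995.

[2] J. H. Anderson and Y.-J. Kim. An improved lower bound for the time complexity of mutual exclusion. *Distributed Computing*, 2002.

[3] H. Attiya and V. Bortnikov. Adaptive and efficient mutual exclusion. *Distributed Computing*, 2002.

[4] H. Attiya, D. Hendler and P. Woelfel. Tight RMR lower bounds for mutual exclusion and other problems. STOC 2008.

[5] N. Ben-David, G. E. Blelloch, M. Friedman and Y. Wei. Delay-free concurrency on faulty persistent memory. SPAA 2019.

[6] D. Y. C. Chan, G. Giakkoupis and P. Woelfel. Word-size RMR tradeoffs for recoverable mutual exclusion. PODC 2023.

[7] D. Y. C. Chan and P. Woelfel. Tight lower bounds for the RMR complexity of recoverable mutual exclusion. PODC 2021. arXiv:2106.03185.

[8] T. S. Craig. Building FIFO and priority-queuing spin locks from atomic swap. Technical report, University of Washington, 1993.

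[9] S. Dhoked and N. Mittal. An adaptive approach to recoverable mutual exclusion. PODC 2020. arXiv:2006.07086.

[10] S. Dhoked and N. Mittal. Adaptive and fair transformation for recoverable mutual exclusion. arXiv:2110.08308.

[11] W. Golab and D. Hendler. Recoverable mutual exclusion in sub-logarithmic time. PODC 2017.

[12] W. Golab and D. Hendler. Recoverable mutual exclusion under system-wide failures. PODC 2018.

[13] W. Golab and A. Ramaraju. Recoverable mutual exclusion. *Distributed Computing*, 2019.

[14] P. Jayanti, S. Jayanti and A. Joshi. A recoverable mutex algorithm with sub-logarithmic RMR on both CC and DSM. PODC 2019. arXiv:1904.02124.

[15] P. Jayanti, S. Jayanti and A. Joshi. Constant RMR recoverable mutex under system-wide crashes. arXiv:2302.00748.

[16] P. Jayanti. $f$-arrays: implementation and applications. PODC 2002.

[17] P. Jayanti and A. Joshi. Recoverable mutual exclusion with abortability. arXiv:2012.03140.

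[18] D. Katzan and A. Morrison. Recoverable, abortable, and adaptive mutual exclusion with sublogarithmic RMR complexity. OPODIS 2020. arXiv:2011.07622.

[19] J. M. Mellor-Crummey and M. L. Scott. Algorithms for scalable synchronization on shared-memory multiprocessors. *ACM Transactions on Computer Systems*, 1991.
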